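\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Rc}{\mathcal{R}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Risk-Seeking Self-Play with Horizon-Optimal Sample Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In zero-sum Markov games, self-play algorithms with the optimal dependence on
the horizon pay for every \emph{pair} of actions. Those that pay only for each
player's own actions lose at least one more factor of the horizon. We derive an
algorithm that avoids both costs by learning all timesteps at once. It estimates
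values under a risk-seeking exponential utility, using a market of candidate
value functions at each timestep. Call one sample from every state a `sweep'.
The algorithm finds an $\epsilon$-Nash equilibrium in
$\tilde O(L^3(A+B)\min\{S,L\}/\epsilon^2)$ sweeps, where $L$ is the horizon, $S$
is the number of states per timestep, and $A,B$ are the numbers of actions. We
prove a matching lower bound for large action sets. As a consequence,
$\tilde O(L^3S^2(A+B)/\epsilon^2)$ online episodes suffice when the players can
cooperate to return quickly to every state. For arbitrary discounted games with
a simulator we obtain $\tilde O(S^2(A+B)/((1-\gamma)^3\epsilon^2))$ samples.
These last two bounds are optimal, up to logarithms, in every parameter except
$S$.
\end{abstract}

\section{Introduction and related work}

K-learning \cite{klearning} replaces the values of a Markov decision process
(MDP) with certainty equivalents under a risk-seeking exponential utility. Its
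regret bound misses the optimal dependence on the horizon, and the paper closes
by pointing to two-player games \cite{matrixgames} as a setting where the
approach has an advantage. For MDPs the horizon question is now settled
\cite{zhang2024settling,domingues}. We study it for two-player zero-sum Markov
games \cite{shapley}.

In self-play a learner controls both players and must output an approximate
Nash equilibrium. The lower bound inherited from MDPs is
$\Omega(L^3S(A+B)/\epsilon^2)$ episodes. Upper bounds are of two kinds.
Model-based methods estimate the transition from every action pair, and use
$\tilde O(L^3SAB/\epsilon^2)$ episodes for small $\epsilon$ \cite{liu2021sharp}.
V-learning runs a bandit algorithm for each player at each state, and uses
$\tilde O(L^5S(A+B)/\epsilon^2)$ episodes \cite{bai2020near,jin2021v}. With a
simulator, Li, Chi, Wei and Chen \cite{li2022} attain the optimal
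$\tilde O(L^4S(A+B)/\epsilon^2)$ \emph{samples}. An episode contains $L$ samples,
so one might expect $L^3$ episodes to follow. However, their algorithm finishes
one timestep before starting the previous one. It can use only one sample per
episode, even if navigation is free. Discounted games show the same trade-off.
There the model-based bound is $\tilde O(SAB/((1-\gamma)^3\epsilon^2))$, the lower
bound has $A+B$ in place of $AB$ \cite{zhang2020model}, and applying
\cite{li2022} to a truncated game costs $(1-\gamma)^{-4}$.

The obstacle is specific to games. A learner that does not estimate all $AB$
entries can only measure each action against the opponent's \emph{current}
strategy. That strategy depends on the values at the next timestep, so the data
go stale when those values move. In this work we show that the timesteps
nevertheless need not wait for one another. The price of learning them together
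is a factor of $S$, however long the horizon is.

Several of our tools have precedents. Setting a forecast so that bets against it
cancel is the method of defensive forecasting \cite{vovk}. Appel and Kosoy
\cite{appel} use a prediction market to learn robust MDPs. Liu, Luo, Ratliff and
Zhang \cite{liu2026} maintain candidate predictions of future losses to obtain
square-root regret against an unobserved opponent, improving on \cite{tian}.
These regret guarantees concern the reward collected against the opponent
actually faced, and they do not produce an equilibrium policy. Our forecast is a
weighted, noise-tolerant relative of the balanced query point that Chen, Li and
Yannakakis \cite{cly} introduced for $\ell_\infty$ contractions. The discounted
result uses a version of their halving argument. We also use multiplicative
weights for matrix games \cite{freund,prod}, the exponential Bellman recursion
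\cite{howard}, and a midpoint recursion in the style of Hirschberg
\cite{hirschberg}. The lower bound uses a chain of hidden directions, as in
Nemirovski's bound for parallel optimization \cite{nemirovski}.

\subsection{Summary of main results}
\begin{itemize}
\item We give an algorithm that outputs Markov $\epsilon$-Nash policies after
$\tilde O(L^3(A+B)\min\{S,L\}/\epsilon^2)$ sweeps, for every
$\epsilon\in(0,L]$ (Theorem~\ref{t-sweep}). For large action sets this is the
minimax rate in all parameters, up to logarithms (Theorem~\ref{t-lower}).
\item In games that satisfy a recoverability assumption, the algorithm runs
online in $\tilde O(L^3S^2(A+B)/\epsilon^2)$ episodes (Theorem~\ref{t-online}).
We know of no earlier bound for such games that is both cubic in $L$ and linear
in $A+B$.
\item With a simulator, any discounted game can be solved with
$\tilde O(S^2(A+B)/((1-\gamma)^3\epsilon^2))$ samples (Theorem~\ref{t-disc}).
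\end{itemize}
The results are statistical: the algorithms use time and memory exponential in
$S$. We do not prove the online bound without the recoverability assumption.

\section{Markov games}

The state space consists of layers $\Sc_1,\ldots,\Sc_L$, each with at most $S$
states, followed by a terminal state. (In \cite{klearning}, $S$ is the total
number of states.) At $s\in\Sc_l$ the maximizer and the minimizer simultaneously
choose $a\in\Ac$ and $b\in\Bc$. The two action sets are disjoint and have sizes
$A$ and $B$. A reward $r\in[0,1]$ and a next state $s'\in\Sc_{l+1}$ are then
drawn from an unknown distribution $P(\cdot\mid s,a,b)$. The first state is
drawn from a fixed distribution.

Write $\Rc(\pi,\nu)$ for the expected total reward under policies $\pi$ and
$\nu$. The pair is \emph{$\epsilon$-Nash} if
\[
\max_{\pi'}\Rc(\pi',\nu)-\min_{\nu'}\Rc(\pi,\nu')\le\epsilon,
\]
where the deviations may depend on the history.

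\subsection{Sample complexity}

In an \emph{episode} the learner controls both players along one trajectory. In
a \emph{sweep} it names an action pair for every state of every layer, and it
receives one independent sample $(r,s')$ for each. Like an episode, a sweep
spreads its samples over all timesteps. Unlike an episode, it needs no
navigation. The notation $\tilde O$ hides factors polylogarithmic in the problem
parameters, the accuracy and the failure probability.

To convert sweeps into episodes we use the following condition, in which a joint
policy controls both players. Among the upper bounds, only
Theorem~\ref{t-online} needs it.

\begin{assumption}[Recoverability]\label{ass}
There are an integer $D\ge1$ and $p\in(0,1]$ such that:
(i) for each $l$, some joint policy visits each state of $\Sc_l$ with
probability at least $p/S$;
(ii) for each $l\le L-D$ and $s\in\Sc_l$, some joint policy started at $s$
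visits each state of $\Sc_{l+D}$ with probability at least $p/S$.
\end{assumption}

The assumption concerns cooperative play, and it does not force mixing under
good policies. Indeed, take any game with a single initial state and give each
player one extra action. If both players use it, the next state is uniform on
the next layer. If only one does, it acts as that player's first action. The new
game has $D=p=1$. It has the same values as the old one, since either player can
block the reset.

\section{Parallel K-learning}

In this section, and in the proofs of its finite-horizon results, we divide the
rewards by $L$. The target accuracy becomes $\epsilon/L$, and value vectors at
layer $l$ lie in the box $\Vc_l=[0,(L+1-l)/L]^{\Sc_l}$. All proofs are in the
appendix.

\subsection{Utility functions and K-values}

For $\beta\ge0$ define the exponential utility and its certainty equivalent by
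\[
u_\beta(z)=\int_0^z e^{\beta t}\,dt,\qquad
C_\beta(Z)=u_\beta^{-1}\big(\E\,u_\beta(Z)\big).
\]
Thus $C_0(Z)=\E Z$, and $C_\beta(Z)=\beta^{-1}\log\E e^{\beta Z}$ for $\beta>0$.
The risk-seeking Bellman operator $\Tc_l^\beta:\Vc_{l+1}\to\Vc_l$ is
\[
(\Tc_l^\beta V)(s)=\max_x\min_y\;C_\beta\big(r+V(s')\big),
\]
where $a\sim x$, $b\sim y$ and $(r,s')\sim P(\cdot\mid s,a,b)$. The max and min
commute, because the expected utility is bilinear in $(x,y)$. The operator is
nondecreasing in $V$ and in $\beta$, and adding a constant to $V$ adds the same
constant to $\Tc_l^\beta V$.

Write $\Tc^\beta_{l:l'}=\Tc_l^\beta\cdots\Tc_{l'-1}^\beta$. We call the vectors
$\Tc^\beta_{l:l'}U$ K-values, after \cite{klearning}. The value of the game is
$V_1^\star=\Tc^0_{1:L+1}0$. In \cite{klearning} the utility acts on posterior
uncertainty. Here it acts on the randomness of the return, and a small change in
$\beta$ pays for all the sampling variance along a trajectory. This takes the
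place of the usual law of total variance argument \cite{azar}.

\subsection{A market for the K-values}\label{s-market}

The market takes a block of layers $l_0,\ldots,l_1-1$, a terminal vector
$U\in\Vc_{l_1}$ and a risk parameter $\beta$. Its other parameters are a margin
$\rho$, a tolerance $\alpha\in(0,1]$ and a confidence level $\delta_0\in(0,1)$.
We require $0<\rho\le\beta\le1/2-\rho$, and set
\begin{equation}\label{e-params}
\begin{gathered}
\eta=\frac{\rho}{20},\qquad m=L\Big\lceil\frac{2}{L\alpha}\Big\rceil,\qquad
n=\Big\lceil\frac{80(A+B)\Lambda}{\rho\alpha}\Big\rceil,\\
\Lambda=S\log\big((m+1)(A+B)\big)+2\log(1/\delta_0).
\end{gathered}
\end{equation}
Here $S$ need only bound the sizes of the layers inside the block.

Each layer $l$ has its own traders. A \emph{buyer} is a pair $(v,\sigma)$, where
$v\in\Vc_l$ has coordinates that are multiples of $1/m$ and
$\sigma:\Sc_l\to\Ac$. A \emph{seller} is the same with $\sigma:\Sc_l\to\Bc$. We
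use the sign $+$ for buyers and $-$ for sellers. The traders of a layer start
with equal wealth, summing to one. Let $w^\pm(v)$ be the total wealth of the
buyers, or sellers, with vector $v$. Define
\[
d^\pm(v,V)=\max\Big\{0,\ \max_s\pm\big(v(s)-V(s)\big)\Big\},\qquad
\phi_+(d)=\frac d2,\qquad \phi_-(d)=\frac{u_{\beta+\rho}(d)}{2}.
\]
In each of $n$ rounds all layers of the block take the following steps together,
with $V_{l_1}=U$.

\paragraph{Forecast.} Choose $V_l\in\Vc_l$ to minimize the convex function
\[
V\mapsto\sum_v w^+(v)\,\phi_+\big(d^+(v,V)\big)
+\sum_v w^-(v)\,\phi_-\big(d^-(v,V)\big).
\]
Clipping $V$ to $\Vc_l$ cannot increase any $d^\pm$, so $V_l$ is an unconstrained
minimizer and zero is a subgradient there. Hence there are nonnegative
\emph{stakes} $q_v^\pm(s)$ with the following properties, where
$d=d^\pm(v,V_l)$.
\begin{enumerate}
\item[(a)] If $q_v^\pm(s)>0$ then $\pm(v(s)-V_l(s))=d$.
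\item[(b)] $\sum_s q_v^\pm(s)\le\phi_\pm'(d)\le1$, and the first inequality is an
equality if $d>0$.
\item[(c)] At every state,
$\sum_v w^+(v)q_v^+(s)=\sum_v w^-(v)q_v^-(s)$. Call this amount $M(s)$.
\end{enumerate}
A trader with wealth $w$ has money $w\,q^\pm_v(s)$ on action $\sigma(s)$ at state
$s$. Let $x_s(a)$ be the fraction of the buyers' money at $s$ that is on $a$.
Define $y_s(b)$ from the sellers in the same way. If $M(s)=0$, take both to be
uniform.

\paragraph{Sample.} At each state $s$ draw $c_s$ uniformly from $\Ac\cup\Bc$. The
player who owns $c_s$ plays it, and the other player draws from $x_s$ or $y_s$.
Observe $(r,s')$ and set
\[
z_s=r+V_{l+1}(s')-V_l(s)\in[-1,1].
\]
One sweep supplies these samples for all layers.

\paragraph{Settle.} Multiply the wealth of each trader $(v,\sigma)$ by
\begin{equation}\label{e-mult}
\mu(v,\sigma)=1\pm\eta\sum_s q_v^\pm(s)\,\one\{c_s=\sigma(s)\}\,u_\beta(z_s).
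\end{equation}

The output $\bar V$ is the average of the $n$ forecasts at layer $l_0$.
Lemma~\ref{l-market} shows that, with high probability,
\begin{equation}\label{e-sandwich}
\Tc^{\beta-\rho}_{l_0:l_1}U-(l_1-l_0)\alpha\ \le\ \bar V\ \le\
\Tc^{\beta+\rho}_{l_0:l_1}U+(l_1-l_0)\alpha .
\end{equation}
The number of sweeps $n$ does not depend on the length of the block.

To see why this works, consider the buyers who hold the correct K-values. They
bet only where the forecast is furthest below the truth. Let $d_l$ be that
largest error. By monotonicity of the Bellman operator, their expected profit is
at least proportional to $d_l-d_{l+1}$, whatever the next layer is doing. Total
wealth is conserved in expectation by (c), so the time average of $d_l-d_{l+1}$
is at most of order $\alpha$. Errors therefore add across layers without being
amplified.

\subsection{From K-values to a policy}\label{s-matrix}

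Accurate values do not by themselves give an accurate policy. The usual argument
loses a factor of $L$ at this step. We need vectors that satisfy a Bellman
inequality \emph{with one another}, with small total defect. To get them we
freeze the estimate at the middle layer and treat it as a terminal reward for
the first half of the game. We then recurse on both halves, which share their
sweeps. After $\lceil\log_2L\rceil$ such stages every layer is frozen.

What remains at each state is a one-shot game with a random payoff $Y\in[0,1]$
and a target $g\in[0,1]$. The \emph{matrix routine} solves it as follows. Start
with weight $1/A$ on each $a$ and $1/B$ on each $b$. In each of $n$ rounds, let
$x$ and $y$ be the two normalized weight vectors, and sample as above using a
uniform $c\in\Ac\cup\Bc$. Multiply the weight of $c$ by $1+\eta u_\beta(Y-g)$ if
$c\in\Ac$, and by $1-\eta u_\beta(Y-g)$ if $c\in\Bc$. Output the average of the
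strategies $x$.

\subsection{Choosing the risk-seeking parameter}

A frozen vector may lie at the top of the range \eqref{e-sandwich}. Later stages
must be able to justify it, so each stage is slightly more risk-seeking than the
one before. We take
\begin{equation}\label{e-schedule}
J=\lceil\log_2L\rceil,\qquad \rho=\frac{\epsilon}{4(J+3)L},\qquad
\alpha=\frac{\rho}{L},\qquad \delta_0=\frac{\delta}{10(J+3)LS(A+B)},
\end{equation}
and use $\beta=(2j+1)\rho$ at stage $j$. Algorithm~\ref{alg} gives the
maximizer's policy. The minimizer's policy comes from running it again with the
roles exchanged and $r$ replaced by $1/L-r$.

\begin{algorithm}[t]
\caption{Parallel K-learning}\label{alg}
\begin{algorithmic}
\State set $\hat V_{L+1}=0$
\State set $\hat V_1$ to the market output on layers $1,\ldots,L$, with $U=0$ and
$\beta=\rho$
\State set $\xi_1=L\alpha$, and freeze layers $1$ and $L+1$
\For{stage $j=1,\ldots,J$}
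\ForAll{consecutive frozen layers $l<l'$ with $l'-l\ge2$, sharing $n$ sweeps,}
\State set $i=\lceil(l+l')/2\rceil$
\State set $\hat V_i$ to the market output on layers $i,\ldots,l'-1$, with
$U=\hat V_{l'}$ and $\beta=(2j+1)\rho$
\State set $\xi_i=(l'-i)\alpha$, add $(l'-i)\alpha$ to $\xi_l$, and freeze
layer $i$
\EndFor
\EndFor
\ForAll{layers $l$ and states $s\in\Sc_l$, sharing $n$ sweeps,}
\State set $Y=r+\hat V_{l+1}(s')$, $g=\max\{0,\hat V_l(s)-\xi_l\}$ and
$\beta=(2J+3)\rho$
\State set $\pi(s)$ to the output of the matrix routine
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Sample complexity analysis}

\begin{theorem}\label{t-sweep}
Let $\epsilon\in(0,L]$, $\delta\in(0,1)$ and
$\iota=\log(2L^2S(A+B)/(\epsilon\delta))$. There is an algorithm that, in every
game, uses
\[
O\Big(\frac{L^3(A+B)\min\{S,L\}\,\iota^4}{\epsilon^2}\Big)
\]
sweeps and outputs an $\epsilon$-Nash pair of Markov policies with probability
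at least $1-\delta$.
\end{theorem}

For $S\le L$ this is Algorithm~\ref{alg}. For $S>L$ backward induction is
enough, and the rate is that of \cite{li2022}.

\begin{theorem}\label{t-online}
Suppose that Assumption~\ref{ass} holds and that the joint policies in it are
known. Then an $\epsilon$-Nash pair of Markov policies can be learned, with
probability at least $1-\delta$, from
\[
\tilde O\Big(\frac{D}{p}\cdot\frac{L^3S\min\{S,L\}(A+B)}{\epsilon^2}\Big)
\]
online episodes. If only $D$ and $p$ are known, then
$\tilde O(L^3S^4AB/p^3)$ further episodes suffice, independently of $\epsilon$.
\end{theorem}

The first case applies, for example, when uniformly random play mixes.

A discounted game has a single set of $S$ states, rewards in $[0,1]$ and return
$\sum_{t\ge0}\gamma^tr_t$. A simulator returns a sample $(r,s')$ for any
requested $(s,a,b)$.

\begin{theorem}\label{t-disc}
In every discounted game and for every $\epsilon\in(0,1/(1-\gamma)]$, an
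$\epsilon$-Nash pair of stationary policies can be learned, with probability at
least $1-\delta$, from
\[
\tilde O\Big(\frac{S^2(A+B)}{(1-\gamma)^3\epsilon^2}\Big)
\]
simulator samples.
\end{theorem}

This matches the lower bound of \cite{zhang2020model} in $A$, $B$, $\gamma$ and
$\epsilon$, up to logarithms.

\section{Lower bound}

The factor $\min\{S,L\}$ in Theorem~\ref{t-sweep} cannot be removed.

\begin{theorem}\label{t-lower}
There is a constant $c>0$ such that the following holds. Let $L\ge2$,
$\epsilon\in(0,1]$ and $k=\lceil8\log_2(L/\epsilon)\rceil$. Suppose that
$\min\{S,L\}\ge100k^2$ and $\min\{A,B\}\ge5(L/\epsilon)^8$. Consider any learner
that takes at most one sample from each state per round, in any adaptive order,
for at most
\[
\frac{c\,L^3(A+B)\min\{S,L\}}{k^4\epsilon^2}
\]
rounds. There is a game, satisfying Assumption~\ref{ass} with $D=p=1$, in which
its output fails to be $\epsilon$-Nash with probability at least $1/3$.
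\end{theorem}

Both sweeps and episodes are rounds in this sense. So in this regime
Theorem~\ref{t-sweep} is tight up to logarithms, and Theorem~\ref{t-online} is
within a further factor of $SD/p$ of optimal.

The hard game stores a chain of secret keys in its values. A key can be learned
only by sampling against the minimizer action named by the previous key. Each
bit of a key is split into shares, afresh at every timestep, so that partial
progress at many timesteps cannot be combined.

\section{Conclusions}

Self-play can be optimal in the horizon and in the numbers of actions at the
same time. The timesteps of a zero-sum game can be learned together at a cost
that depends on the width of the game and not on its length. When the action
sets are large and states are sampled evenly, the overhead is $\min\{S,L\}$ up
to logarithms.

We leave three questions unresolved. The first is whether the online bound holds
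in games with irreversible actions, where a sweep can cost far more episodes.
The second is the exact power of $S$ in Theorems~\ref{t-online}
and~\ref{t-disc}, since a learner that concentrates its samples may beat one
that takes sweeps. The third is whether the market can be replaced by a
procedure that runs in time polynomial in $S$.

\appendix

\section{Appendix}

We first prove Theorem~\ref{t-sweep} from Lemmas~\ref{l-market}
and~\ref{l-matrix}, which follow it. We write $\E^t$ for expectation conditioned
on everything before round $t$.

\begin{proof}[Proof of Theorem~\ref{t-sweep}]
Let $S\le L$. Every risk parameter in Algorithm~\ref{alg} satisfies
$\rho\le\beta\le1/2-\rho$, because $(2J+4)\rho\le1/2$. The conclusions of
Lemmas~\ref{l-market} and~\ref{l-matrix} hold in all calls, except with
probability at most $(3L(J+1)+LS(B+2))\delta_0\le\delta/2$. Assume that they do.
The first call, which we count as stage $0$, gives
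\begin{equation}\label{e-root}
\hat V_1\ge V_1^\star-L\alpha .
\end{equation}

We claim that after stage $j$ all consecutive frozen layers $l<l'$ satisfy
\begin{equation}\label{e-invariant}
\hat V_l\le\Tc^{(2j+2)\rho}_{l:l'}\hat V_{l'}+\xi_l,
\end{equation}
and that $\sum_l\xi_l\le(j+1)L\alpha$. For $j=0$ this is \eqref{e-sandwich}.
Suppose it holds after stage $j-1$, and let $i$ be the layer that stage $j$
inserts between $l$ and $l'$. The upper bound in \eqref{e-sandwich} gives
\eqref{e-invariant} for the pair $(i,l')$. The lower bound gives, with the old
value of $\xi_l$,
\[
\hat V_l\le\Tc^{2j\rho}_{l:i}\,\Tc^{2j\rho}_{i:l'}\hat V_{l'}+\xi_l
\le\Tc^{2j\rho}_{l:i}\hat V_i+(l'-i)\alpha+\xi_l .
\]
Monotonicity in $\beta$ now gives \eqref{e-invariant} for $(l,i)$, and also for
the pairs that were not split. The split adds
$2(l'-i)\alpha\le(l'-l)\alpha$ to the sum of the $\xi$'s, so the whole stage adds
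at most $L\alpha$. This proves the claim.

A stage turns a gap $l'-l$ into gaps of at most $\lceil(l'-l)/2\rceil$. So all
layers are frozen after stage $J$, and \eqref{e-invariant} gives the hypothesis
of Lemma~\ref{l-matrix} at every state. Put $\bar\beta=(2J+4)\rho$. At every
$s\in\Sc_l$, under $\pi(s)$ and any strategy of the minimizer,
\[
C_{\bar\beta}\big(r+\hat V_{l+1}(s')\big)\ge\hat V_l(s)-\xi_l-\alpha .
\]
Hence, against any opponent, the process
\[
\exp\Big(\bar\beta\Big(\hat V_l(s_l)+\sum_{i<l}(r_i+\xi_i+\alpha)\Big)\Big),
\qquad l=1,\ldots,L+1,
\]
is a submartingale. Condition on $s_1$ and let $G=\sum_l r_l\in[0,1]$. We obtain
$C_{\bar\beta}(G)\ge\hat V_1(s_1)-(J+2)L\alpha$. Hoeffding's lemma gives
$C_{\bar\beta}(G)\le\E G+\bar\beta/8$. With \eqref{e-root} and $L\alpha=\rho$,
\[
\E G\ge V_1^\star(s_1)-(J+3)\rho-\frac{(J+2)\rho}{4}
\ge V_1^\star(s_1)-\frac{\epsilon}{2L}.
\]
The same argument applies to the minimizer, so the pair is $\epsilon$-Nash in the
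original scale. The number of sweeps is $2(J+2)n$. Since $\Lambda=O(S\iota)$ and
$J=O(\iota)$, this is $O(L^3S(A+B)\iota^4/\epsilon^2)$.

Now let $S>L$, and keep the parameters \eqref{e-schedule}. For $l=L,\ldots,1$ in
turn, run a separate one-state market at each $s\in\Sc_l$, with
$U=\hat V_{l+1}$ and $\beta=\rho$. These markets have $\Lambda=O(\iota)$, and
those of one layer share their sweeps. They give
\[
\Tc_l^0\hat V_{l+1}-\alpha\le\hat V_l\le\Tc_l^{2\rho}\hat V_{l+1}+\alpha .
\]
So \eqref{e-root} holds, and \eqref{e-invariant} holds for adjacent layers with
$j=J$ and $\xi_l=\alpha$. Finish with the matrix routine as above. The failure
probability per player is at most $LS(A+B+5)\delta_0\le\delta/2$. The number of
sweeps is $2(L+1)n=O(L^4(A+B)\iota^3/\epsilon^2)$.
\end{proof}

\subsection{Two elementary inequalities}

\begin{lemma}\label{l-utility}
Let $0<\rho\le\beta\le1/2-\rho$ and $\eta=\rho/20$. Let $z_s\in[-1,1]$ and
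$q_s\ge0$ with $\sum_sq_s\le1$. Then $\omega=\eta\sum_sq_su_\beta(z_s)$ satisfies
$|\omega|\le1/2$ and
\[
\frac1{1+\omega}\le1-\eta\sum_sq_su_{\beta-\rho}(z_s),\qquad
\frac1{1-\omega}\le1+\eta\sum_sq_su_{\beta+\rho}(z_s).
\]
\end{lemma}
\begin{proof}
For $|z|\le1$ and $\beta\in[0,1/2]$ we have $u_\beta(z)^2\le ez^2$ and
\[
\partial_\beta u_\beta(z)=\int_0^zte^{\beta t}\,dt\ge\tfrac12e^{-1/2}z^2\ge0.3z^2.
\]
The first bound gives $|\omega|\le1/2$ and
$2\eta u_\beta(z)^2\le0.3\rho z^2$. Therefore
\[
u_{\beta-\rho}\le u_\beta-2\eta u_\beta^2,\qquad
u_\beta+2\eta u_\beta^2\le u_{\beta+\rho}\qquad\text{on }[-1,1].
\]
Finally, $1/(1\pm\omega)\le1\mp\omega+2\omega^2$, and
$\omega^2\le\eta^2\sum_sq_su_\beta(z_s)^2$ by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{l-conc}
Let $X_t$ be determined by the end of round $t$ and $g_t$ before it. If
$\E^te^{-X_t}\le1-g_t$ for $t=1,\ldots,n$, then with probability at least
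$1-\delta_0$ we have $\sum_tg_t\le\sum_tX_t+\log(1/\delta_0)$.
\end{lemma}
\begin{proof}
Since $1-g_t\le e^{-g_t}$, we have $\E\exp(\sum_t(g_t-X_t))\le1$. Apply Markov's
inequality.
\end{proof}

\subsection{Proof of the market lemma}

\begin{lemma}\label{l-market}
With the parameters \eqref{e-params}, the output of the market satisfies
\eqref{e-sandwich} with probability at least $1-3(l_1-l_0)\delta_0$.
\end{lemma}
\begin{proof}
Fix a layer $l$ of the block.

\emph{No trader gets rich.} By (c) and the definition of $x_s$ and $y_s$, the
expected change in the buyers' total wealth in one round is
\[
\frac{\eta}{A+B}\sum_sM(s)\,\E_{a\sim x_s,\,b\sim y_s}u_\beta(z_s).
\]
The expected change for the sellers is the negative of this. So the total wealth
of the layer is a positive martingale that starts at one. With probability at
least $1-\delta_0$ its final value is at most $1/\delta_0$. There are at most
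$((m+1)(A+B))^S$ traders, so on this event every trader has
\begin{equation}\label{e-wealth}
\sum_{t=1}^n\log\mu^t(v,\sigma)\le\Lambda-\log(1/\delta_0).
\end{equation}

\emph{Correct buyers.} Set $v_{l_1}=U$. For $i<l_1$, let $v_i$ be
$\Tc_i^{\beta-\rho}v_{i+1}$ rounded down to multiples of $1/m$. Write
$d_i^t=d^+(v_i,V_i^t)$, so that $d_{l_1}^t=0$. Let $x_s^\star$ attain the maximum
in $(\Tc_l^{\beta-\rho}v_{l+1})(s)$. Let $\E_\sigma$ denote the average over
$\sigma$ with independent coordinates $\sigma(s)\sim x_s^\star$, and put
$X_t=\E_\sigma\log\mu^t(v_l,\sigma)$. The stakes do not depend on $\sigma$. By
Jensen's inequality and Lemma~\ref{l-utility},
\begin{equation}\label{e-recip}
\E^te^{-X_t}\le\E^t\E_\sigma\frac1{\mu^t(v_l,\sigma)}
\le1-\frac{\eta}{A+B}\sum_sq^+_{v_l}(s)\,
\E_{a\sim x_s^\star,\,b\sim y_s}u_{\beta-\rho}(z_s).
\end{equation}
If $s$ has a positive stake then $V_l^t(s)=v_l(s)-d_l^t$ by (a). Also
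$V_{l+1}^t\ge v_{l+1}-d_{l+1}^t$ in every coordinate. Thus
\[
z_s\ge r+v_{l+1}(s')-v_l(s)+d_l^t-d_{l+1}^t .
\]
Under $x_s^\star$ and any $y_s$ we have
$C_{\beta-\rho}(r+v_{l+1}(s'))\ge v_l(s)$. Hence
$C_{\beta-\rho}(z_s)\ge d_l^t-d_{l+1}^t$, and so
\[
\E\,u_{\beta-\rho}(z_s)\ge u_{\beta-\rho}(d_l^t-d_{l+1}^t)\ge d_l^t-d_{l+1}^t .
\]
If $d_l^t>0$, the stakes sum to $1/2$ by (b). If $d_l^t=0$, they sum to at most
$1/2$ and $d_l^t-d_{l+1}^t\le0$. In both cases the sum in \eqref{e-recip} is at
least $\phi_+(d_l^t)-\phi_+(d_{l+1}^t)$. Apply Lemma~\ref{l-conc}, and average
\eqref{e-wealth} over $\sigma$. Outside a further event of probability
$\delta_0$,
\begin{equation}\label{e-step}
\frac1n\sum_{t=1}^n\big(\phi_+(d_l^t)-\phi_+(d_{l+1}^t)\big)
\le\frac{(A+B)\Lambda}{\eta n}\le\frac\alpha4 .
\end{equation}

\emph{Correct sellers.} Set $\bar v_{l_1}=U$, and let $\bar v_i$ be
$\Tc_i^{\beta+\rho}\bar v_{i+1}$ rounded up. It lies in $\Vc_i$ because $L$
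divides $m$. Write $\bar d_i^t=d^-(\bar v_i,V_i^t)$. Let $y_s^\star$ be an optimal
strategy for the minimizer in $(\Tc_l^{\beta+\rho}\bar v_{l+1})(s)$. Define $X_t$
from the sellers $(\bar v_l,\sigma)$ with $\sigma(s)\sim y_s^\star$. As before,
\[
\E^te^{-X_t}\le1+\frac{\eta}{A+B}\sum_sq^-_{\bar v_l}(s)\,
\E_{a\sim x_s,\,b\sim y_s^\star}u_{\beta+\rho}(z_s).
\]
At a state with a positive stake,
$z_s\le r+\bar v_{l+1}(s')-\bar v_l(s)+\bar d_{l+1}^t-\bar d_l^t$. So the
expectation there is at most $u_{\beta+\rho}(\bar d_{l+1}^t-\bar d_l^t)$. We now
use the identity
\[
\phi_-'(d)\,u_{\beta+\rho}(d'-d)=\phi_-(d')-\phi_-(d).
\]
By (b), with the same two cases as before, the sum over $s$ is at most
$\phi_-(\bar d_{l+1}^t)-\phi_-(\bar d_l^t)$. Hence \eqref{e-step} also holds for
$\phi_-$ and $\bar d$, outside a third event of probability $\delta_0$.

\emph{Summing over layers.} Take a union bound over the block and add up
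\eqref{e-step}. The sums telescope. Since $\phi_\pm(0)=0$ and
$\phi_\pm(d)\ge d/2$, the time averages of $d_{l_0}^t$ and $\bar d_{l_0}^t$ are
at most $(l_1-l_0)\alpha/2$. Therefore
\[
v_{l_0}-(l_1-l_0)\alpha/2\le\bar V\le\bar v_{l_0}+(l_1-l_0)\alpha/2 .
\]
The operators are nonexpansive in the sup norm, so rounding contributes at most
$1/m\le\alpha/2$ per layer. This gives \eqref{e-sandwich}.
\end{proof}

\subsection{Proof of the matrix routine lemma}

\begin{lemma}\label{l-matrix}
Use the parameters \eqref{e-params}, with any $S\ge1$. Suppose that
$g\le\max_x\min_yC_{\beta-\rho}(Y)$. With probability at least
$1-(B+2)\delta_0$, the output $\bar x$ of the matrix routine satisfies
$C_{\beta+\rho}(Y)\ge g-\alpha$ against every strategy $y$.
\end{lemma}
\begin{proof}
In each round the weights of only one player change. The product of the two
players' total weights therefore has expected relative change
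\[
\frac{\eta}{A+B}\big(\E_{x,y}u_\beta(Y-g)-\E_{x,y}u_\beta(Y-g)\big)=0 .
\]
So with probability at least $1-\delta_0$ the final weights satisfy
$w(a)w(b)\le1/\delta_0$ for all $a,b$.

Let $x^\star$ attain the maximum in the hypothesis. Then
$\E_{x^\star,y}u_{\beta-\rho}(Y-g)\ge0$ for every $y$. Apply
Lemmas~\ref{l-utility} and~\ref{l-conc} as in \eqref{e-recip}, once for
$x^\star$ and once for each $b$. With probability at least $1-(B+1)\delta_0$,
\begin{align*}
\sum_ax^\star(a)\log\big(Aw(a)\big)&\ge-\log(1/\delta_0),\\
\log\big(Bw(b)\big)&\ge-\frac{\eta n}{A+B}\,\E_{\bar x,b}u_{\beta+\rho}(Y-g)
-\log(1/\delta_0)\qquad\text{for all }b.
\end{align*}
The two left sides sum to at most $\log(AB/\delta_0)$. Since
$\log(AB)+3\log(1/\delta_0)\le2\Lambda$, we get
\[
\E_{\bar x,b}u_{\beta+\rho}(Y-g)\ge-\frac{2(A+B)\Lambda}{\eta n}\ge-\frac\alpha2 .
\]
By linearity the same holds for every $y$. Finally,
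$u_{\beta+\rho}^{-1}(-\alpha/2)\ge-\alpha$, because $\log(1-t)\ge-2t$ on
$[0,1/2]$.
\end{proof}

\subsection{Proof of Theorem \ref{t-online}}

We simulate each of the $N$ sweeps of Theorem~\ref{t-sweep}, run with confidence
$\delta/3$. Split the layers into classes by their residue modulo $D+1$. An
episode for a given class reaches the first layer of the class using (i). At
each layer $l$ of the class it plays the action pair that the sweep prescribes
for the current state. It then uses (ii) to travel from layer $l+1$ to layer
$l+D+1$.

Each state of the class is visited with probability at least $p/S$ in each such
episode. Run $\lceil(S/p)\log(3SLN/\delta)\rceil$ episodes per class, and keep the
first outcome observed at each state. We may regard these first outcomes as
independent samples drawn in advance. The simulation is then exact unless some
state is missed in some sweep, which has probability at most $\delta/3$. This
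proves the first claim.

If the joint policies are unknown, let $\zeta=p/(4SL)$. We estimate the initial
distribution and every next-state distribution to total variation $\zeta$, one
layer at a time. Suppose this has been done for the layers before $l$. Under any
joint policy, the probability of a state at layer $l$ then differs by at most
$L\zeta$ between the true and estimated models. By (i), some joint policy gives
each such state probability at least $3p/(4S)$ in the estimated model. We find
one by linear programming over occupancy measures. Its true probabilities are at
least $p/(2S)$.

Follow this policy with a uniform action pair at layer $l$. Each triple
$(s,a,b)$ needs $\tilde O(S/\zeta^2)$ samples, so the layer costs
$\tilde O(S^2AB/(p\zeta^2))$ episodes. The total is $\tilde O(L^3S^4AB/p^3)$,
with failure probability at most $\delta/3$. The finished model gives policies
for (ii) in the same way. Now apply the first claim with $p/2$ in place of $p$.
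\qed

\subsection{Proof of Theorem \ref{t-disc}}

Put $\kappa=1-\gamma$, $\rho=\kappa\epsilon/8$ and $\alpha=\kappa\rho/4$. Unmarked
norms are sup norms. Given $V\in[0,1]^S$ and a sample $(r,s')$, toss an
independent coin. Let $Y=r$ with probability $\kappa$, and $Y=V(s')$ otherwise.
Define
\[
(\Dc^\beta V)(s)=\max_x\min_yC_\beta(Y).
\]
The fixed point $v^\star$ of $\Dc^0$ is $\kappa$ times the value of the game. For
$\beta\le1/2$ and fixed strategies, the gradient of $C_\beta(Y)$ in $V$ is
nonnegative, and its entries sum to
\[
1-\kappa\,\E e^{\beta r}/\E e^{\beta Y}\le\bar\gamma:=1-\kappa/2 .
\]
Hence, on $[0,1]^S$,
\begin{equation}\label{e-contract}
\max_s(\Dc^\beta V-\Dc^\beta W)(s)\le\bar\gamma\max_s\big(V(s)-W(s)\big)_+ .
\end{equation}
The same holds if the maximizer's strategies are fixed.

\emph{Consistent answers.} We make queries $V_1,V_2,\ldots$. For query $V_i$, run
a one-state, one-layer market with payoff $Y$ and $\beta=\rho$ at each state. By
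Lemma~\ref{l-market}, with high probability this gives $f_i\in[0,1]^S$ with
\begin{equation}\label{e-answer}
\Dc^0V_i-\alpha\le f_i\le\Dc^{2\rho}V_i+\alpha .
\end{equation}
Then clip each $f_i(s)$ to the interval
\[
\Big[\max_{j<i}\big(f_j(s)-\bar\gamma\|V_i-V_j\|\big),\
\min_{j<i}\big(f_j(s)+\bar\gamma\|V_i-V_j\|\big)\Big].
\]
By induction and the triangle inequality, this interval is nonempty and
$\|f_i-f_j\|\le\bar\gamma\|V_i-V_j\|$ for all $j<i$. Clipping keeps $f_i$ in
$[0,1]^S$. It also preserves \eqref{e-answer}, because both bounds there are
$\bar\gamma$-Lipschitz and the earlier answers obey them. We stop when
$\|f_i-V_i\|\le\alpha$.

\emph{Choosing the queries.} Let $M=\lceil20/(\kappa\alpha)\rceil$. Put equal
weights $w(v)$, summing to one, on the grid $\{0,1/M,\ldots,1\}^S$. Let
$V_i\in[0,1]^S$ minimize $\sum_vw(v)\|v-V\|$. It is an unconstrained minimizer,
so there are vectors $g_v$ with
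\[
\|g_v\|_1\le1,\qquad\langle g_v,v-V_i\rangle=\|v-V_i\|,\qquad\sum_vw(v)g_v=0 .
\]
If we do not stop, multiply $w(v)$ by
$1+\langle g_v,\operatorname{sign}(f_i-V_i)\rangle$. The weights stay
nonnegative and their sum is unchanged.

Suppose that $Q$ queries pass without stopping. Their answers agree with the map
\[
f(V)(s)=\min\Big\{1,\ \min_{j\le Q}\big(f_j(s)+\bar\gamma\|V-V_j\|\big)\Big\},
\]
which is a $\bar\gamma$-contraction of $[0,1]^S$. Let $v$ be a grid point within
$1/M$ of its fixed point. Each $V_i$ is more than $\alpha/2$ from that fixed
point, so $d=\|v-V_i\|\ge0.45\alpha$. Also
$\|f_i-v\|\le\bar\gamma d+2/M<d$. So at each coordinate where $|v-V_i|$ equals
$d$, the vectors $f_i-V_i$ and $v-V_i$ have the same nonzero sign. Thus $w(v)$
doubles at every query, and $Q\le S\log_2(M+1)$.

\emph{The policy.} The last query $V$ satisfies
$\Dc^0V-2\alpha\le V\le\Dc^{2\rho}V+2\alpha$. The first inequality gives
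$V\ge v^\star-2\alpha/\kappa$. The second lets us apply Lemma~\ref{l-matrix} at
each state, with $g=\max\{0,V(s)-2\alpha\}$ and $\beta=3\rho$. We obtain a
stationary policy $\pi$ with $V\le\Dc_\pi V+3\alpha$, where $\Dc_\pi$ is
$\Dc^{4\rho}$ with the maximizer fixed to $\pi$. By \eqref{e-contract}, the fixed
point $W$ of $\Dc_\pi$ satisfies $W\ge V-6\alpha/\kappa$.

Let $\tau$ be an independent time with $\Pr(\tau=t)=\kappa\gamma^t$. The vector
$u_{4\rho}(W)$ solves the Bellman equation of the minimizer's discounted MDP with
costs $\kappa u_{4\rho}(r)$. So $C_{4\rho}(r_\tau)\ge W(s)$ from state $s$,
against every opponent. By Hoeffding's lemma,
\[
\E r_\tau\ge v^\star(s)-8\alpha/\kappa-\rho/2\ge v^\star(s)-\kappa\epsilon/2 .
\]
Since $\E r_\tau$ is $\kappa$ times the expected discounted return, $\pi$ is
$\epsilon/2$-optimal. Repeat for the minimizer.

There are $O(S\log M)$ queries. Each costs $Sn$ samples, where
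$n=\tilde O((A+B)/(\kappa^3\epsilon^2))$ by \eqref{e-params} for one state. A
union bound over all calls changes only the logarithms. \qed

\subsection{Proof of Theorem \ref{t-lower}}

By symmetry assume $A\ge B$. The hypotheses give $k\ge8$ and $L\ge6400$. Set
\[
R=\Big\lfloor\frac{\min\{S,L\}}{100k^2}\Big\rfloor,\quad
H=\lfloor L/4\rfloor-1\ge\frac L5,\quad
\Delta=\frac{25k\epsilon}{H}\le\frac14,\quad
A'=A-2^k-1\ge\frac A2 .
\]

\paragraph{The game.} Let $\theta_0=0$, and let $\theta_1,\ldots,\theta_R$ be
independent uniform \emph{keys} in $\{0,1\}^k$. \emph{Register} $j$ has $2k$
\emph{rails} $(j,i,z)$, with $i\le k$ and $z\in\{0,1\}$. A rail is \emph{high} if
$z=\theta_j(i)$, and \emph{low} otherwise. Layer $1$ is a single state, at which
the maximizer chooses $z$ and moves to rail $(R,1,z)$. For $t=1,\ldots,H$, layer
$2t$ holds the rails and layer $2t+1$ holds $2k$ \emph{shares} $(h,e)$ for each
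rail, with $h\le k$ and $e\in\{0,1\}$.

At a rail the maximizer chooses a string $\lambda'\in\{0,1\}^k$ of even parity.
The game moves to share $(h,\lambda'_h)$ of that rail, with $h$ uniform.

For each time $t$ and each rail of a register $j\ge1$, draw independently a
uniform \emph{label} $\lambda\in\{0,1\}^k$. It has even parity if the rail is high
and odd parity if it is low. For each $h$ also draw an independent uniform
$a_h^\star\in\{1,\ldots,A'\}$. We call these data a \emph{gadget}, and we call the
two shares with index $h$ its $h$th \emph{pair}.

At a share $(h,e)$ of register $j\ge1$, the minimizer plays $b\in\{0,1\}^k$. The
maximizer plays a \emph{probe} $a\in\{1,\ldots,A'\}$ or an \emph{audit}
$\theta'\in\{0,1\}^k$. A state together with an action pair is an \emph{entry}.
An entry is a \emph{needle} if $e=\lambda_h$, the probe is $a_h^\star$ and
$b=\theta_{j-1}$. Its \emph{score} is
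\[
\one\{\text{needle}\}-(1-1/k).
\]
Play returns to the same rail, unless there is an audit with $\theta'\ne b$. In
that case it moves to rail $(j-1,i,\theta'(i))$, where $i$ is the first
coordinate at which $\theta'$ and $b$ differ. In register $0$ play stays on its
rail, with score $1/k$ if the rail is high and $0$ if it is low.

At each share this move is overridden with probability $1/L$, and the game
\emph{stops}. It then enters an absorbing winning state with probability
$1/2+\Delta\cdot\text{score}$, and an absorbing losing state otherwise. Play that
survives to layer $2H+2$ wins with probability $1/2$. The winning state pays $1$
in each of the last $\lfloor L/2\rfloor$ layers, and all other rewards are $0$.

Add the reset actions described after Assumption~\ref{ass}, and let any unused
actions be copies of existing non-reset actions. Each layer has at most
$4(R+1)k^2+2\le\min\{S,L\}$ states. Only the positions of the needles are unknown
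to the learner.

\paragraph{Values.} If at least one player never resets, the expected return is
\[
\lfloor L/2\rfloor\Big(\frac12+\frac\Delta L\,Z\Big),\qquad
Z=\sum_{t=1}^H(1-1/L)^{t-1}\,\E[\text{score}_t\mid\text{not yet stopped}],
\]
and the weights $(1-1/L)^{t-1}$ lie in $[3/4,1]$.

From a low rail, let the minimizer play $b=\theta_{j-1}$ in register $j$. Audits
then lead only to low rails. There $\lambda'\ne\lambda$ by parity, so a needle
has probability at most $1-1/k$. Hence $Z\le0$.

From a high rail, let the maximizer choose $\lambda'=\lambda$. At the share, let
it play the audit $\theta_{j-1}$ with probability $1/(2k)$ and the probe
$a_h^\star$ otherwise. Play stays on high rails. If $b=\theta_{j-1}$, the expected
score is $1/(2k)$. Otherwise the score is $1/k-1$, and the register index drops
with probability $1/(2k)$. In all cases, including register $0$,
\[
\E\big[\text{score}+2k\cdot\one\{\text{the index drops}\}\big]\ge\frac1{2k}.
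\]
There are at most $R$ drops, so $Z\ge3H/(8k)-2kR\ge H/(4k)$.

The two initial choices therefore differ in value by at least
$\Delta H/(12k)>2\epsilon$. An $\epsilon$-Nash pair must choose $z=\theta_R(1)$
with probability above $1/2$, and so it reveals this bit.

\paragraph{Information.} Let $P_1$ be the outcome distribution of a needle, and
$P_0$ that of a probe entry at the same share which is not a needle. Then
$\mathrm{KL}(P_0,P_1)\le6\Delta^2/L$. Put
\[
n_0=\Big\lfloor\frac{L}{300\Delta^2}\Big\rfloor\ge1,\qquad
n=\Big\lfloor\frac{A'n_0}{20}\Big\rfloor .
\]
By Pinsker's inequality, i.i.d.\ sequences from $P_0$ and $P_1$ can be coupled so
that their first $n_0$ terms agree with probability at least $0.9$. We have
$Rn\ge cL^3(A+B)\min\{S,L\}/(k^4\epsilon^2)$ for a constant $c>0$. So it suffices
to consider a learner that runs for $R$ \emph{phases} of $n$ rounds.

Define a \emph{delayed} experiment in which, before phase $j$, the needles of
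register $j$ return samples from $P_0$. It can be coupled to agree with the real
experiment until, for some $j$, a needle of register $j$ is requested before
phase $j$. We call that an early hit.

\emph{Claim.} In the delayed experiment, the joint law of $\theta_j$ and the
transcript through phase $j$ is within total variation $\zeta=2kH(0.3)^k$ of a
law under which they are independent and $\theta_j$ is uniform.

To prove the claim, compare with the experiment in which the labels of register
$j$ are uniform on all of $\{0,1\}^k$. There the transcript through phase $j$ is
independent of $\theta_j$, since the needles of register $j+1$ are not yet
active.

For each probe entry of register $j$ with $b=\theta_{j-1}$, draw the two coupled
sequences in advance, independently across entries. In phase $j$, needles read
from their $P_1$ sequence and the other entries from their $P_0$ sequence. In a
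given pair, each probe has two such entries. Call the probe \emph{marked} if, at
one of them, the sequences differ within $n_0$ terms or more than $n_0$ samples
have been requested in phase $j$. Call the pair \emph{exposed} once $a_h^\star$
is marked.

Until a pair is exposed, its answers are terms of the $P_0$ sequences, whatever
$a_h^\star$ and $\lambda_h$ are. So we can postpone drawing $\lambda_h$ until
exposure. Any $k-1$ bits of a label are independent and uniform in both
experiments. The two can therefore be coupled to agree unless some gadget has
all $k$ of its pairs exposed.

We bound the probability of this for one gadget, in the experiment with uniform
labels. Let $f_h$ be the number of probes of pair $h$ that are marked at the
start of the phase. The $f_h$ are independent, with means at most $0.2A'$. A pair
receives at most $2n$ requests in the phase. So the number of its probes that are
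ever marked is at most $f_h+2n/n_0\le f_h+0.1A'$.

Fix all the randomness except $(a_1^\star,\ldots,a_k^\star)$. If all pairs become
exposed, record the rank of each $a_h^\star$ in the order in which the probes of
its pair were marked, breaking initial ties by a fixed rule. The ranks determine
the tuple, since they allow the run to be replayed and each $a^\star_h$ to be
identified when it is marked. So at most $\prod_h(f_h+0.1A')$ of the $(A')^k$
tuples lead to full exposure. Averaging over the $f_h$ gives probability at most
$(0.3)^k$. A union bound over the $2kH$ gadgets proves the claim.

\paragraph{Conclusion.} In the delayed experiment, the hidden probes of register
$j+1$ are independent of $\theta_j$ and the transcript through phase $j$. Under
the independent law of the claim, each request to that register hits a needle
with probability at most $1/(A'2^k)$. There are at most $RnL^2$ requests in all.
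So an early hit in register $j+1$ has probability at most
$\zeta+RnL^2/(A'2^k)$. No early hit is possible in register $1$.

By the claim with $j=R$, the learner guesses $\theta_R(1)$ in the delayed
experiment with probability at most $1/2+\zeta$. We have $R\le L$,
$n_0\le L^3/\epsilon^2$ and $2^k\ge(L/\epsilon)^8$. So in the real experiment the
learner succeeds with probability at most
\[
\frac12+R\zeta+\frac{R^2nL^2}{A'2^k}\le\frac12+\frac{2}{L^5}+\frac1L<\frac23 .
\]
This is an average over the random game, so for some fixed game the learner
fails with probability at least $1/3$. \qed

\end{document}
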